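\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\I}{\mathbb{I}}

\begin{document}

\title{Exact Quantile Breakdown Points\\ of Block Resampling Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The known lower and upper bounds for the breakdown point of subsampling and block bootstrap quantiles differ by a factor of the order of the number of blocks. We determine the subsampling breakdown point exactly, for all sample sizes, block sizes and levels. For upper block bootstrap quantiles with sufficiently many blocks, we prove an explicit lower bound. It is exact whenever the block size divides the number of outliers that breaks the statistic, and a single patch of outliers is then least favorable. Without divisibility, the bound is sharp up to a vanishing fraction of one block, and a single patch is in general not least favorable. A three-term expansion of the breakdown point follows.
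\end{abstract}

\section{Introduction}

A resampling test can be less resistant to anomalous observations than the statistic on which it is built. The loss is measured by the quantile breakdown point, the smallest fraction of outliers that makes a resampling quantile diverge; see Hampel (1971) and Donoho and Huber (1983) for the underlying concept. For i.i.d.\ resampling, formulas are given by Singh (1998) for the bootstrap and by Camponovo, Scaillet and Trojani (2012) for the subsampling. Salibian-Barrera and Zamar (2002) and Basiri, Ollila and Koivunen (2016) treat fast robust versions of the bootstrap. More recently, Ke and Avella Medina (2026) refine the finite-sample breakdown analysis of $M$-estimators and tests.

With overlapping blocks, the dates of the outliers matter as well as their number, so the breakdown point solves an optimization problem over all contamination patterns. Camponovo, Scaillet and Trojani (2016), henceforth CST, bound its value in their Theorem 1. Their upper bounds come from particular patterns. Their lower bound is the cost of breaking one block. For a statistic with breakdown point $b$, a level $t$, and a growing block size $m$ that is small relative to the sample size $n$, these bounds leave open essentially the whole interval $[0,b(1-t)]$ for the subsampling and $[0,b]$ for the bootstrap. We are not aware of sharper bounds in later work. Our contributions are the following.

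First, we give a closed formula for the subsampling breakdown point, valid for all values of the parameters.

Second, we show that a contiguous patch of outliers is least favorable for the block bootstrap in the increasing convex order. This gives computable bounds in small samples.

Third, in our main result, we pass from convex functions to the tail probability that defines breakdown. For $t>1/2$ and $n/m$ above a threshold that does not depend on $m$, we obtain an explicit lower bound which is the exact breakdown point when $m$ divides $nb$. This covers $b=1/2$ with $n/m$ an even integer. Otherwise we bound the remainder uniformly, and we find its leading term for block sizes of order up to $n^\gamma$, $\gamma<1/2$.

Finally, we expand the bootstrap breakdown point up to and including the order $m/n$. It converges to $b$, whereas the subsampling breakdown point converges to $b(1-t)$.

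The bootstrap problem is related to extremal tail inequalities for independent sums. The convex comparisons of Hoeffding (1963) and Bentkus (2004), which inspire our second result, lose a constant factor in the tail. The recent sharp inequalities of Ling (2026) and Chi, Sun and Wang (2026) concern nonnegative variables with given means. Here the admissible laws are those generated by sliding windows, and the extremal one has $m+1$ atoms.

Section 2 fixes the setting and recalls the bounds of CST. Section 3 contains the finite-sample results, Section 4 the main theorem, and Section 5 concluding remarks. All proofs are in Appendix A.

\section{Resampling Methods and Anomalous Observations}

Section 2.1 expresses the quantile breakdown point as a counting problem, and Section 2.2 states what is known about it.

\subsection{Quantile Breakdown Point}

A sample $(z_1,\dots,z_n)$ has $N=n-m+1$ overlapping blocks of size $m$. The subsampling evaluates a statistic on one block drawn uniformly. The block bootstrap evaluates it on the concatenation of $r=\lceil n/m\rceil$ independent uniform blocks. The breakdown points $b^S_{t,n,m}$ and $b^B_{t,n,m}$ are the smallest fractions of outliers that can send the respective $t$-quantiles to $+\infty$.\footnote{CST only consider up to $\lceil n/2\rceil$ outliers. We do not impose this cap.} We use the counting rule on which the proof of their Theorem 1 rests.

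\begin{assumption}\label{ass}
There are integers $1\le k\le m$ and $1\le K\le n$ such that, for every set of contaminated dates:
(i) the statistic is bounded above, uniformly in the outlier values, on subsamples with fewer than $k$ outliers and on bootstrap samples with fewer than $K$ outliers, counted with multiplicity;
(ii) along some sequence of outlier values, it tends to $+\infty$ on all other resamples.
\end{assumption}

In CST, $k=\lceil mb\rceil$ and $K=nb$, and we write $b=K/n$ throughout. Sample quantiles and trimmed means are standard examples. Our lower bounds use only (i), and our upper bounds only (ii).

For a set $A\subset\{1,\dots,n\}$ of contaminated dates, let
\[
W_i=|A\cap\{i,\dots,i+m-1\}|,\qquad Y_A=W_{I_1}+\dots+W_{I_r},
\]
where $I_1,\dots,I_r$ are independent and uniform on $\{1,\dots,N\}$. Under Assumption \ref{ass},
\begin{align}
nb^S_{t,n,m}&=\min\big\{|A|:\ \#\{1\le i\le N: W_i\ge k\}>(1-t)N\big\},\label{defS}\\
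nb^B_{t,n,m}&=\min\big\{|A|:\ P(Y_A\ge K)>1-t\big\}.\label{defB}
\end{align}

\subsection{Known Bounds}

Let $BIN(r,q)$ denote a binomial variable. Theorem 1 of CST states that, with $k=\lceil mb\rceil$,
\begin{align*}
k&\le nb^S_{t,n,m}\le\inf\Big\{pk:\ p\le r-1,\ p>\tfrac{(1-t)N+k-1}{m}\Big\},\\
k&\le nb^B_{t,n,m}\le\inf\Big\{p_1p_2:\ P\Big(BIN\big(r,\tfrac{mp_2-p_1+1}{N}\big)\ge\big\lceil\tfrac{K}{p_1}\big\rceil\Big)>1-t\Big\},
\end{align*}
where $p$, $p_1\le m$ and $p_2\le r-1$ are positive integers. The main difficulty lies in the lower bounds, which must hold for every pattern $A$.

\section{Finite-Sample Breakdown Points}

We solve the subsampling problem in Section 3.1 and bound the bootstrap problem in Section 3.2. Both results hold for every $t\in(0,1)$.

\subsection{Subsampling}

\begin{theorem}\label{thS}
Write $\lfloor(1-t)N\rfloor+m=um+s$, with integers $u\ge1$ and $0\le s<m$. Then
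\[
b^S_{t,n,m}=\frac{uk+(s-m+k)_+}{n}.
\]
\end{theorem}

The least favorable pattern is the periodic one of CST, with its last cluster cut short. Both of their bounds can be strict; see Table \ref{tab}. For $k=\lceil mb\rceil$, $m\to\infty$ and $m/n\to0$, Theorem \ref{thS} gives $b^S_{t,n,m}\to b(1-t)$.

\subsection{Block Bootstrap}

For $1\le p\le n-2m+2$, consider the patch $A_p=\{m,\dots,m+p-1\}$ and put $Y_p=Y_{A_p}$. For $p\ge m$, its law is given by
\begin{equation}\label{gen}
E\big[x^{Y_p}\big]=N^{-r}\Big(N-p-m+1+2\sum_{j=1}^{m-1}x^j+(p-m+1)x^m\Big)^r.
\end{equation}

\begin{theorem}\label{thC}
Let $1\le p\le n-2m+2$. For all $A$ with $|A|\le p$ and all increasing convex $g$,
\[
E[g(Y_A)]\le E[g(Y_p)]\le E[g(m\cdot BIN(r,p/N))].
\]
Hence $b^B_{t,n,m}>p/n$ if $E(Y_p-h)_+\le(1-t)(K-h)$ for some $h<K$, while $b^B_{t,n,m}\le p/n$ if $P(Y_p\ge K)>1-t$.
\end{theorem}

Take $n=120$, $m=10$, $b=0.5$ and $t=0.95$, for which CST report the interval $[0.0417;0.3333]$. We have $E(BIN(12,25/111)-5)_+\approx0.043$, and (\ref{gen}) gives $P(Y_{32}\ge60)\approx0.052$. The interval thus shrinks to $[0.2167;0.2667]$.

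\section{Exact Block Bootstrap Breakdown Point}

The tail probability in (\ref{defB}) is not the expectation of a convex function, so Theorem \ref{thC} does not identify the worst pattern. Section 4.1 addresses this problem, and Section 4.2 expands the solution.

\subsection{Least Favorable Contamination}

Let $\kappa=K/m$. For $m\le p\le N-m-1$, put $q_p=(p-m+1)/(N-2m)$ and
\begin{equation}\label{Pi}
\Pi(p)=P(Y_p\ge K)+(\lceil\kappa\rceil-\kappa)\Big(1-\frac{2m}{N}\Big)^rP\big(BIN(r,q_p)=\lceil\kappa\rceil-1\big).
\end{equation}
Let $p^\circ$ be the smallest integer in this range with $\Pi(p)>1-t$. By (\ref{gen}), it is computed without any search over patterns.

\begin{theorem}\label{thB}
Fix $t\in(1/2,1)$ and $b_0\in(0,1/2)$. There are constants $r_0$ and $C$, depending only on $t$ and $b_0$, such that $p^\circ$ exists and the following holds whenever $r\ge r_0$ and $b_0\le b\le1-b_0$.
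\begin{itemize}
\item[(i)] We have $b^B_{t,n,m}\ge p^\circ/n$. If $m$ divides $K$, then
\[
b^B_{t,n,m}=\frac{p^\circ}{n}=\frac1n\min\{p:\ P(Y_p\ge K)>1-t\}.
\]
\item[(ii)] For every $K$ and $m\ge2$, with $\omega=\min(m,r)$,
\[
0\le nb^B_{t,n,m}-p^\circ\le Cm\sqrt{\frac{\log\omega}{\omega}}.
\]
\item[(iii)] Let $d$ be the distance from $K$ to the nearest multiple of $m$. Along any sequence with $m\to\infty$, $m=O(n^\gamma)$ for some $\gamma<1/2$, and $\liminf d/m>0$,
\[
nb^B_{t,n,m}=p^\circ+\big(e^{-2}+o(1)\big)\sqrt{d\log m}.
\]
\end{itemize}
\end{theorem}

Parts (i) and (ii) put no restriction on the size of $m$ relative to $r$. Part (iii) shows that divisibility cannot be dropped from (i), and that the order of the bound in (ii) is attained.

The constant $e^{-2}$ is the limiting probability that no resampled block straddles an end of the patch. On that event the number of resampled outliers is a multiple of $m$, so $m\lceil\kappa\rceil$ of them are needed to reach $K$. A few outliers scattered outside the patch, or a few clean points inside it, shift this lattice and remove most of the waste. The second term of (\ref{Pi}) is the gain from a perfect shift. The term in (iii) is the cost of the shift being random.

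\subsection{Expansion of the Breakdown Point}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and $z=\Phi^{-1}(t)$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thB}, let $n=rm$. Then
\[
b^B_{t,n,m}=b-z\sqrt{b(1-b)\frac mn}+\frac mn\left[\frac{(1-2b)(2z^2+1)}{6}-b-\frac{1}{2e^2}+\varepsilon_{n,m}\right],
\]
where $|\varepsilon_{n,m}|\le C\sqrt{\log\omega/\omega}$ if $m\ge2$, and $|\varepsilon_{n,m}|\le C(r^{-1/2}+m^{-1})$ if $m$ divides $K$. The shortest patch $A_p$ that causes breakdown has length
\[
p^\circ+e^{-2}(m\lceil\kappa\rceil-K)+O(1+m/\sqrt r).
\]
\end{corollary}

For long blocks, the best pattern therefore saves about $e^{-2}(m\lceil\kappa\rceil-K)$ outliers relative to the patch. The corollary also separates the two methods. For $b=0.5$ and $t=0.95$, the bootstrap breakdown point tends to $0.5$ and the subsampling one to $0.025$.

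\section{Conclusion}

We have replaced the bounds of CST by an exact formula for the subsampling, and by a formula for the block bootstrap that is exact under divisibility and has a controlled remainder otherwise. When blocks are short relative to the sample, the block bootstrap loses only an amount of order $\sqrt{m/n}$ of the resistance of the statistic, whatever the dates of the outliers.

We have not computed the threshold $r_0$, and we do not obtain an exact bootstrap formula without divisibility. For few blocks, or for $t\le1/2$, our bootstrap results are the bounds of Theorem \ref{thC}.

\newpage
\section*{Appendix A: Mathematical Proofs}

\begin{proof}[Proof of Theorem \ref{thS}]
Call a block heavy if $W_i\ge k$. Fewer than $k$ outliers give no heavy block. We claim that $p=lk+j$ outliers, with $l\ge1$, $0\le j<k$ and $p\le n$, give at most $\min(N,lm-k+j+1)$ heavy blocks, and that this number is attained.

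Let $a_1<\dots<a_p$ be the contaminated dates. A heavy block contains $k$ of them with consecutive indices, hence one of $a_k,a_{2k},\dots,a_{lk}$. At most $(l-1)m$ blocks contain one of $a_k,\dots,a_{(l-1)k}$. Any other heavy block has all its outliers among the last $k+j$ dates. It then contains the $k-j$ dates $a_{(l-1)k+j+1},\dots,a_{lk}$, and at most $m-(k-j)+1$ blocks do so. This proves the bound.

For attainment, take the first $p$ elements of $\bigcup_{i\ge1}\{im-k+1,\dots,im\}$, moving any that exceed $n$ to unused dates. The next element of this union is $(l+1)m-k+j+1$, and every block ending before it is heavy. This proves the claim.

By (\ref{defS}), breakdown requires $\lfloor(1-t)N\rfloor+1=(u-1)m+s+1\le N$ heavy blocks. With $l<u$ there are at most $(u-1)m$. With $l=u$ there are enough exactly when $j\ge s-m+k$, and $s-m+k<k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thC}]
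We may assume $|A|=p$. For an integer $h\ge0$, $(W_i-h)_+$ counts the groups $a_j,\dots,a_{j+h}$ contained in block $i$. There are $(p-h)_+$ groups, each in at most $(m-h)_+$ blocks. Thus
\[
\sum_{i=1}^N(W_i-h)_+\le(p-h)_+(m-h)_+,
\]
with equality for $A_p$. On the nonnegative integers, an increasing convex function is a constant plus a nonnegative combination of the functions $(\cdot-h)_+$. This gives the first inequality for one draw. The second holds for one draw because a convex function on $[0,m]$ lies below its chord. Replacing the $r$ draws one at a time gives both in general. The last assertion follows from (\ref{defB}) and $\I(y\ge K)\le(y-h)_+/(K-h)$.
\end{proof}

\noindent\textbf{Notation and classical facts.} Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, $m$ or $K$, and $r$ is large. We write $\mathcal G=\frac1m\mathbb Z$, $\{y\}$ for the fractional part of $y$, and $\|y\|$ for its distance to $\mathbb Z$. Besides the inequalities of Chebyshev and Bernstein and the de Moivre--Laplace local theorem, we use the following facts.

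\begin{itemize}
\item[(F1)] (Berry--Esseen.) The distribution function of a sum of $s$ independent $[0,1]$-valued variables with variances at least $\eta$ is within $C/\sqrt{\eta s}$ of the normal one with the same mean and variance. In particular, intervals of length one have probability at most $C/\sqrt{\eta s}$.
\item[(F2)] (Uspensky, 1937, Chapter VII.) Uniformly in integers $\theta$ and in $q$ in compact subsets of $(0,1)$, with $\sigma^2=sq(1-q)$ and $\xi=(\theta-\frac12-sq)/\sigma$,
\[
P(BIN(s,q)\ge\theta)=1-\Phi(\xi)+\frac{1-2q}{6\sigma}(\xi^2-1)\phi(\xi)+O(1/s).
\]
\item[(F3)] For independent $V_i\ge0$ and $u>0$, $P(\sum(V_i-EV_i)\le-u)\le\exp(-u^2/(2\sum EV_i^2))$. This follows from $e^{-y}\le1-y+y^2/2$ for $y\ge0$.
\item[(F4)] (Kolmogorov; see Stout, 1974, Theorem 5.2.2.) For each $\epsilon>0$ there are $x_0,c_0>0$ with the following property. If $V$ is a sum of independent centered variables bounded by $h$ in absolute value, $\sigma^2=\Var V$, $x\ge x_0$ and $xh/\sigma\le c_0$, then $P(V<-x\sigma)\ge e^{-(1+\epsilon)x^2/2}$.
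\end{itemize}

For a variable $X$ with values in $\mathcal G\cap[0,1]$, put $q=EX$ and $v=E[X(1-X)]$, so that $\Var X=q(1-q)-v$. Let $S_s$ be a sum of $s$ independent copies of $X$, and $B_s\sim BIN(s,q)$. Let $U,U_1,U_2,\dots$ be independent and uniform on $\mathcal G\cap[0,1)$. Define
\[
L(y)=(y+1)_+-y_+,\qquad D_s(\theta)=EL(B_s-\theta)-EL(S_s-\theta).
\]
Note that $P(y+U\ge0)=L(y)$ for $y\in\mathcal G$. The first lemma combines Lindeberg's replacement method with a covariance identity of the kind used in Stein's method (Stein, 1986). All its error terms are proportional to $v$, which is what makes an exact result possible.

\begin{lemma}\label{l1}
We always have $|D_s(\theta)|\le sv$. Fix $\eta>0$. If $\Var X\ge\eta$, $\theta\in\mathcal G$, $\eta\sqrt s\le\theta-sq\le\sqrt s/\eta$ and $s\ge s_0(\eta)$, then, with constants depending only on $\eta$,
\[
\text{(a)}\quad -Cv/\sqrt s\le D_s(\theta)\le Cv,\qquad\qquad\text{(b)}\quad E[D_s(\theta-U)]\ge cv.
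\]
\end{lemma}

\begin{proof}
Let $g(y)=(y-\theta)_+$ and $\Gamma_s(\theta)=Eg(B_s)-Eg(S_s)$, so that $D_s(\theta)=\Gamma_s(\theta-1)-\Gamma_s(\theta)$. For $x\in[0,1]$,
\begin{equation}\label{chord}
(1-x)g(y)+xg(y+1)-g(y+x)=G_x(\theta-y),
\end{equation}
where $G_x(u)=\min(x,u)(1-\max(x,u))$ on $[0,1]$ and $G_x=0$ elsewhere. We have $0\le G_x\le x(1-x)$ and $\int G_x=x(1-x)/2$.

Let $T_i$ be a sum of $i$ Bernoulli$(q)$ variables and $s-i$ copies of $X$, all independent and independent of $X$. Replacing one summand at a time gives
\begin{equation}\label{lind}
\Gamma_{s+1}(\theta)=\sum_{i=0}^sE[G_X(\theta-T_i)].
\end{equation}
Hence $0\le\Gamma_s\le sv$ for all $s$, which proves the first claim. By (F1), also $\Gamma_{s+1}\le Cv\sqrt s$.

Since $g(y)^2=2\int_\theta^\infty(y-u)_+du$, the left side of (\ref{chord}) with $g^2$ in place of $g$ lies between $x(1-x)\I(y\ge\theta)$ and $x(1-x)$. Therefore $\Delta=Eg(B_{s+1})^2-Eg(S_{s+1})^2$ satisfies
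\begin{equation}\label{Delta}
v\sum_{i=0}^sP(T_i\ge\theta)\le\Delta\le(s+1)v.
\end{equation}
Put $\mu=(s+1)q$. By symmetry and (\ref{chord}),
\begin{align*}
\frac{E[(S_{s+1}-\mu)g(S_{s+1})]}{s+1}&=E[(X-q)g(S_s+X)]\\
&=(q(1-q)-v)EL(S_s-\theta)-E[(X-q)G_X(\theta-S_s)].
\end{align*}
For Bernoulli summands the right side is $q(1-q)EL(B_s-\theta)$. Subtract the two identities and use $(y-\mu)g(y)=g(y)^2+(\theta-\mu)g(y)$ to get
\begin{align*}
q(1-q)D_s(\theta)={}&\frac{\theta-\mu}{s+1}\Gamma_{s+1}(\theta)+\Big[\frac{\Delta}{s+1}-vEL(S_s-\theta)\Big]\\
&-E[(X-q)G_X(\theta-S_s)].
\end{align*}
The first term lies in $[0,Cv]$, and the last is $O(v/\sqrt s)$ by (F1). Each $T_i$ has the same mean as $S_s$ and at least its variance. As $\theta>sq$, (F1) gives
\[
P(T_i\ge\theta)\ge P(S_s>\theta-1)-C/\sqrt s\ge EL(S_s-\theta)-C/\sqrt s.
\]
By (\ref{Delta}), the bracket lies in $[-Cv/\sqrt s,v]$. This proves (a), and also
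\begin{equation}\label{strict}
D_s(\theta)\ge\big(c\,\Gamma_{s+1}(\theta)-Cv\big)/\sqrt s.
\end{equation}

For (b), we use these conclusions with $\eta/2$ in place of $\eta$. Let $l=\lfloor\sqrt s\rfloor$. Summing the lower bound in (a) for $s+1$ gives $\Gamma_{s+1}(\theta-U)\ge\Gamma_{s+1}(\theta-U+j)-Cv$ for $0\le j<l$. Averaging over $j$ and $U$,
\[
E\Gamma_{s+1}(\theta-U)\ge\frac1{lm}\sum_{u\in\mathcal G\cap(\theta-1,\theta+l-1]}\Gamma_{s+1}(u)-Cv.
\]
For $x,y\in\mathcal G$ the trapezoidal rule is exact, so $m^{-1}\sum_{u\in\mathcal G}G_x(u-y)=x(1-x)/2$. By (\ref{lind}) and (F1),
\[
E\Gamma_{s+1}(\theta-U)\ge\frac v{2l}\sum_{i=0}^sP(\theta-1\le T_i\le\theta+l-2)-Cv\ge cv\sqrt s.
\]
Averaging (\ref{strict}) at $\theta-U$ gives (b).
\end{proof}

\noindent\textbf{Complete lists.} The tail of a list of $N$ numbers in $\mathcal G\cap[0,1]$ is the probability that $r$ independent uniform draws from it sum to at least $\kappa$. The list of a set $A$ is $(W_i/m)_{i=1}^N$, and its tail is $P(Y_A\ge K)$. A list is complete if it contains two copies of each element of $\mathcal G\cap[0,1)$. In that case $X$ denotes a uniform draw from the other $N-2m$ entries. For $m\le p\le N-m-1$, the list of $A_p$ is complete and $X$ is Bernoulli$(q_p)$.

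Let $J\sim BIN(r,2m/N)$ be the number of draws among the $2m$ distinguished entries, and $w=P(J=0)=e^{-2}+O(1/r)$. Uniformly in $m$, we have $P(J=2)\ge c$, $EJ^2\le C$ and $P(J>r^{1/4})\le r^{-2}$. Let $R=U_2+\dots+U_J$, with $R=0$ for $J\le1$, and define
\[
\Psi(q)=EL(B_{r-J}+R-\kappa),\qquad \ell=E\big[(S_r-\kappa+1)\I(\kappa-1<S_r<\kappa)\big]\ge0.
\]
For $J\ge1$, integrate out $U_1$. For $J=0$, use $P(S_r\ge\kappa)=EL(S_r-\kappa)-\ell$. The tail $\mathcal T$ of a complete list is then
\begin{equation}\label{ident}
\mathcal T=\Psi(q)-E[D_{r-J}(\kappa-R)]-w\ell.
\end{equation}
Applied to $A_p$, this shows that $\Pi(p)=\Psi(q_p)$.

Call $X$ regular if $\Var X\ge\eta$ and $\eta\sqrt r\le\kappa-rq\le\sqrt r/\eta$, for some $\eta>0$ depending only on $t$ and $b_0$. In (\ref{ident}), apply Lemma \ref{l1}(a) on $J\le r^{1/4}$, Lemma \ref{l1}(b) on $J=2$, and $|D_s|\le sv$ on $J>r^{1/4}$. For regular $X$ we obtain
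\begin{equation}\label{two}
\Psi(q)-Cv-w\ell\le\mathcal T\le\Psi(q)-cv-w\ell.
\end{equation}

The function $\Psi$ is nondecreasing. With $x(q)=(\kappa-rq)/\sqrt{rq(1-q)}$, (F1) gives $\Psi(q)=1-\Phi(x(q))+o(1)$ on compact subsets of $(0,1)$. Here and below, $o(1)$ is uniform in $m$ and $b$. Since $\kappa=rb+O(1)$, the integer $p^\circ$ exists. Moreover $q_p=b+o(1)$ and $x(q_p)=z+o(1)$ whenever $|p-p^\circ|\le Cm$.

Next, the derivative of $EL(B_s-\theta)$ in $q$ is $sE[L(B_{s-1}+1-\theta)-L(B_{s-1}-\theta)]$. This is $s$ times a weighted average of two point probabilities of $B_{s-1}$, at integers within distance 2 of $\theta$. Put $f=\phi(z)/\sqrt{rb(1-b)}$. The local theorem gives $\Psi'(q)=(1+o(1))rf$ when $x(q)=z+o(1)$. Hence
\begin{equation}\label{slope}
\Pi(p+1)-\Pi(p)=(1+o(1))f/m\qquad\text{for }|p-p^\circ|\le Cm.
\end{equation}

The next lemma reduces an arbitrary pattern to a complete list.

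\begin{lemma}\label{l2}
Let $|A|=p$, $|p-p^\circ|\le Cm$ and $P(Y_A\ge K)>1-t$. There is a complete list with $X$ regular, $x(q)=z+o(1)$, and
\[
P(Y_A\ge K)\le\Pi(p)-cv-w\ell.
\]
\end{lemma}

\begin{proof}
Let $X_0$ be a draw from the list of $A$. We have $EX_0\le p/N=q_p+O(1/r)$ and $z>0$, so $\kappa-rEX_0\ge c\sqrt r$. Chebyshev's inequality gives $1-t<r\Var X_0/(\kappa-rEX_0)^2$. Thus $\Var X_0\ge c$ and $\kappa-rEX_0\le C\sqrt r$. Changing or deleting $2m$ entries alters the mean and variance by $O(1/r)$. All lists below therefore satisfy bounds of the same form.

Define $W_i$ for all $i\in\mathbb Z$. Then $\sum_{i\in\mathbb Z}W_i=mp$, $|W_{i+1}-W_i|\le1$, and $W_i=0$ for large $|i|$. Let $h=W_{i_0}$ be the maximum over $1\le i\le N$. For each $j=0,\dots,h-1$, mark one index with $W_i=j$ on each side of $i_0$.

Completeness requires each of the counts $0,\dots,m-1$ twice. The marked indices in $[1,N]$ supply some of them. The missing ones are the counts at marked indices outside $[1,N]$, and $2(m-h)$ counts that are at least $h$. Overwrite the smallest unmarked counts in $[1,N]$ by the missing ones. The new counts $W_i'$ give a complete list, and $X$ is drawn from the untouched unmarked entries.

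Let $a$ be the smallest of these untouched counts. Since $a/m\le X\le h/m$, we have $v\ge(1-q)a/m$ and $v\ge q(1-h/m)$. Thus
\begin{equation}\label{ah}
a+(m-h)\le Cmv.
\end{equation}
Moreover,
\[
m(m-1)+m(N-2m)q=\sum_{i=1}^NW_i'\le\sum_{i\in\mathbb Z}W_i+2m(m-h).
\]
Hence $q\le q_p+Cv/r$, and $\Psi(q)\le\Pi(p)+Cv/\sqrt r$.

Every overwritten count was at most $a$. It decreases only if its new value is below $a$, which happens at no more than $2a$ indices. Now pass from the old list to the new one, one draw at a time, keeping the drawn indices. A step can take the sum below $\kappa$ only if that draw hits a decreased entry and the other draws sum to a value in $[\kappa-1,\kappa)$. By (F1) and (\ref{ah}),
\[
P(Y_A\ge K)\le\mathcal T+r\,\frac{2a}{N}\,\frac{C}{\sqrt r}\le\mathcal T+\frac{Cv}{\sqrt r}.
\]
The claimed inequality follows from (\ref{two}), because $cv$ absorbs $Cv/\sqrt r$ for large $r$. Finally, $q\le q_p+C/r$ gives $x(q)\ge z-o(1)$, and $1-t<\Psi(q)+o(1)$ gives $x(q)\le z+o(1)$.
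\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}(i)]
Suppose a set of fewer than $p^\circ$ dates causes breakdown. Adding dates increases $Y_A$, so we may assume $|A|=p^\circ-1$. Lemma \ref{l2} gives $1-t<\Pi(p^\circ-1)$, contrary to the definition of $p^\circ$. If $m$ divides $K$, then $P(Y_{p^\circ}\ge K)=\Pi(p^\circ)>1-t$, so the patch attains the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}(ii)]
Put $\tau=\sqrt{\log\omega/\omega}$. The second term of (\ref{Pi}) is at most $C/\sqrt r$ near $p^\circ$. By (\ref{slope}), a patch of length at most $p^\circ+Cm$ causes breakdown. This settles bounded $\omega$, so let $\omega$ be large.

Write $K=m\lfloor\kappa\rfloor+\rho$ and $\nu=\rho+\lceil C_1m\tau\rceil$, with $C_1$ chosen below. For large $\omega$, $\nu\le2m$. Given $p^\circ\le p\le p^\circ+m$, let $A$ consist of $A_{p-\nu}$ and $\nu$ extra dates in $[p+3m,N]$, spaced at least $cr$ apart. This is possible because the interval has length at least $cn$. Each block contains at most $Cm/\omega$ extra dates, and no block meets both parts of $A$. The list is complete, with $q=q_p$ and $v\le\nu/(N-2m)\le C/r$, so $X$ is regular. By (\ref{two}),
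\begin{equation}\label{low}
P(Y_A\ge K)\ge\Pi(p)-C/r-w\ell.
\end{equation}

Write $S_r=F+V/m$, where $F\sim BIN(r,q_{p-\nu})$ counts the drawn blocks inside the patch and $V$ counts the drawn extra dates. On $F=\lfloor\kappa\rfloor-i$, the event in $\ell$ is $(i-1)m<V-\rho<im$. It is empty for $i<0$.

For $i\ge0$, conditionally on $F=\lfloor\kappa\rfloor-i$, $V$ is a sum of $r-\lfloor\kappa\rfloor+i$ independent variables in $[0,Cm/\omega]$. Its mean is
\[
\frac{\nu m(r-\lfloor\kappa\rfloor+i)}{(N-2m)(1-q_{p-\nu})}=\nu+O\Big(\frac m{\sqrt r}+\frac{im}r\Big),
\]
and the second moments of its summands add up to at most $Cm^2/\omega$. These constants do not depend on $C_1$. The conditional contribution to $\ell$ is bounded as follows.
\begin{itemize}
\item For $i=0$, it is at most $P(V<\rho\mid F)\le1/\omega$, by (F3) with $C_1$ large enough.
\item For $i=1$, it is at most $E[|V-\rho|\mid F]/m\le C\tau$.
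\item For $i\ge2$, the mean of $V-\rho$ is at most $(i-1)m/2$. Chebyshev's inequality bounds the contribution by $C/(\omega(i-1)^2)$.
\end{itemize}
The point probabilities of $F$ are at most $C/\sqrt r$, so $\ell\le C\tau/\sqrt r$. Then (\ref{low}) gives $P(Y_A\ge K)\ge\Pi(p)-C\tau/\sqrt r$. By (\ref{slope}), this exceeds $1-t$ for $p=p^\circ+\lceil C_2m\tau\rceil$ with $C_2$ large enough.
\end{proof}

Part (iii) needs a bound on how accurately a random sum can imitate a fixed shift modulo one. From now on $\tau=\sqrt{\log m/m}$.

\begin{lemma}\label{l3}
Let $m\to\infty$, $m\le r$ and $\lambda=P(0<X<1)\to0$. If $\delta=\|\kappa\|$ is bounded away from zero, then $E\{S_r-\kappa\}\ge(1-o(1))\sqrt\delta\,\tau$.
\end{lemma}

\begin{proof}
It suffices to treat subsequences on which $E\{S_r-\kappa\}\le\tau$. Let $H\in(-1/2,1/2]$ equal $X$ modulo one, and $\chi_j=Ee^{2\pi\mathrm{i}jH}$. For $1\le j\le\Lambda=\lfloor1/(4\pi\tau)\rfloor$, we have $|\chi_j^r-e^{2\pi\mathrm{i}j\kappa}|\le2\pi j\tau\le1/2$. With $H'$ an independent copy of $H$,
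\[
1-|\chi_j|^2=E[1-\cos2\pi j(H-H')]\ge2(1-\lambda)E[1-\cos2\pi jH].
\]
Therefore
\[
rE[1-\cos2\pi jH]\le-r\log|\chi_j|^2\le-2\log(1-2\pi j\tau)\le8\pi j\tau.
\]
Taking $j=1$ gives $rEH^2\le C\tau$. For $|y|\le1/2$, the average of $1-\cos2\pi jy$ over $1\le j\le\Lambda$ is at least $c\min(1,\Lambda^2y^2)$. Averaging over $j$ thus gives $rE\min(1,H^2/\tau^2)\le C$.

Let $h=m^{-3/4}$ and $Z=H\I(|H|\le h)$. Then $rEZ^2\le C\tau^2$. Splitting at $|H|=\tau$ and using Cauchy--Schwarz,
\[
rE|H-Z|\le C\tau^2/h+\big(rEH^2\cdot rP(|H|>\tau)\big)^{1/2}\to0.
\]
So $S_r=rEZ+o_P(1)$ modulo one. As $\|S_r-\kappa\|\to0$ in probability, $r|EZ|\ge\delta-o(1)$. Nonzero values of $Z$ have modulus at least $1/m$, whence $rEZ^2\ge(\delta-o(1))/m$.

Condition on the positions and values of the summands with $|H|>h$. With probability tending to one there are at most $m^{3/4}=o(r)$ of them. On that event, $S_r-\kappa=y+V$ modulo one, where $y\in[0,1)$ is fixed and $V$ is a sum of independent centered variables bounded by $2h$. Since $(EZ)^2\le\lambda EZ^2$, the variance $\sigma^2$ of $V$ satisfies
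\[
(\delta-o(1))/m\le\sigma^2\le C\tau^2.
\]
Fix $\epsilon\in(0,1)$ and put $x=(1-\epsilon)\sqrt{\log m}$. Then $x\sigma\to0$ and $xh/\sigma\to0$. There are three cases.
\begin{itemize}
\item If $y<x\sigma$, then $\{y+V\}\ge1/2$ on $-1/2<V<-x\sigma$. By (F4) and Chebyshev's inequality, this event has probability at least $m^{-(1-\epsilon)/2}-4\sigma^2$, which is of larger order than $\tau$.
\item If $x\sigma\le y\le1/2$, then $\{y+V\}\ge(1-\epsilon)x\sigma$ on $|V|\le\epsilon x\sigma$, whose probability tends to one.
\item If $y>1/2$, then $\{y+V\}\ge1/4$ on $-1/4<V<0$, whose probability tends to $1/2$ by the central limit theorem.
\end{itemize}
In each case the conditional mean is at least $(1-\epsilon)^2(1-o(1))\sqrt\delta\,\tau$. Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thB}(iii)]
Here $\delta=d/m$ and $m=O(r^{\gamma/(1-\gamma)})$, so $\omega=m$ and $1/r=o(f\tau)$. We first show that if $x(q)=z+o(1)$ and $\lambda\le r^{-\epsilon}$ for a fixed $\epsilon\in(0,1/2)$, then
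\begin{equation}\label{loc}
\ell=(1+o(1))f\,E\{S_r-\kappa\}+O(r^{-2}).
\end{equation}
Indeed, $\ell=E[\{S_r-\kappa\}\I(\lfloor S_r-\kappa\rfloor=-1)]$. Condition on the positions and values of the $M$ noninteger summands. This fixes $\{S_r-\kappa\}$. The other summands form a $BIN(r-M,q')$ variable, with $q'=P(X=1\mid X\in\mathbb Z)=q+o(1)$, and the indicator selects one value of this variable.

The conditional mean of $S_r$ is a sum of $r$ independent $[0,1]$-valued variables with mean $q$ and variance at most $\lambda$. By Bernstein's inequality, outside an event of probability $O(r^{-2})$, it is within $r^{1/2-\epsilon/4}$ of $rq$, and $M\le r^{1-\epsilon/2}$. The selected value then has probability $(1+o(1))f$ by the local theorem. This proves (\ref{loc}).

For the lower bound, let $A$ cause breakdown with $|A|=p=nb^B_{t,n,m}$. By part (ii), Lemma \ref{l2} applies, and (\ref{slope}) gives
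\begin{equation}\label{gap}
cv+w\ell\le\Pi(p)-\Pi(p^\circ-1)=(1+o(1))(p-p^\circ+1)f/m\le C\tau/\sqrt r.
\end{equation}
Hence $\lambda\le2mv\le C\sqrt{m\log m/r}\le r^{-\epsilon}$ for some $\epsilon\in(0,1/2)$. By (\ref{loc}) and Lemma \ref{l3}, $\ell\ge(1-o(1))f\sqrt{d\log m}/m$. Inserting this in (\ref{gap}) gives $p-p^\circ\ge(e^{-2}-o(1))\sqrt{d\log m}$.

For the upper bound, let $u=\sqrt{d\log m}$ and $p^\circ\le p\le p^\circ+m$. If $K\equiv d\pmod m$, put $\nu=\lceil d+u\rceil$ and add to $A_{p-\nu}$ a set of $\nu$ dates in $[p+3m,N]$, spaced $m$ apart. Otherwise $K\equiv-d$. Then put $\nu=\lfloor d-u\rfloor$ and remove from $A_{p+\nu}$ a set of $\nu$ dates, spaced $m$ apart and at distance at least $m$ from its ends. There is room because $m^2=o(n)$.

In both cases $|A|=p$, the list is complete, $q=q_p$, $v\le C/r$ and $\lambda=\nu m/(N-2m)=O(m/r)$. So (\ref{low}) and (\ref{loc}) hold. The variable $M\sim BIN(r,\lambda)$ has mean $\nu+o(1)$. Modulo one, $S_r-\kappa$ equals $(M-d)/m$ in the first case and $(d-M)/m$ in the second. By Bernstein's inequality, this ratio is negative with probability at most
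\[
\exp\Big(-\frac{(u-1)^2}{2d+O(u)}\Big)=O(m^{-1/2}).
\]
Thus $E\{S_r-\kappa\}\le E|M-d|/m+O(m^{-1/2})=(1+o(1))u/m$, and
\[
P(Y_A\ge K)\ge\Pi(p)-(e^{-2}+o(1))fu/m.
\]
By (\ref{slope}), breakdown occurs for some $p=p^\circ+(e^{-2}+o(1))u$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The map $\theta\mapsto EL(B_s-\theta)$ interpolates $P(B_s\ge\theta)$ linearly between integers. The approximation in (F2) has second derivative $O(1/s)$ in $\theta$, so it also holds for $EL(B_s-\theta)$ at all real $\theta$.

Treat $p$ as real, with $|p-p^\circ|\le Cm$, and put $y=p/N=q_p+O(1/r)$ and $\sigma^2=ry(1-y)$. From the definitions,
\[
E[(r-J)q_p+R]=ry-(1-w)\frac{m-1}{2m}.
\]
Apply (F2) with $s=r-J$ and $\theta=\kappa-R$, on $J\le r^{1/4}$. A first-order Taylor expansion has error $O((1+J^2)/r)$. Taking expectations,
\[
\Psi(q_p)=1-\Phi(\xi)+\frac{1-2b}{6\sigma}(\xi^2-1)\phi(\xi)+O(1/r),\qquad\xi=\frac{rb-\alpha-ry}{\sigma},
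\]
where $\alpha=w/2+(1-w)/(2m)$.

The equation $\Psi(q_p)=1-t$ has a root within distance one of $p^\circ$. At this root, $\xi=z+(1-2b)(z^2-1)/(6\sigma)+O(1/r)$ and $\sigma=\sqrt{rb(1-b)}-(1-2b)z/2+O(r^{-1/2})$. Hence
\[
ry=rb-z\sqrt{rb(1-b)}+\frac{(1-2b)(2z^2+1)}6-\alpha+O(r^{-1/2}).
\]
Now $p/n=y(1-1/r+1/n)$ and $\alpha=e^{-2}/2+O(1/r+1/m)$. The expansion follows from Theorem \ref{thB}(i) and (ii).

By (F2), the second term of (\ref{Pi}) is $(\lceil\kappa\rceil-\kappa)w\phi(\xi)/\sigma+O(1/r)$. So $P(Y_p\ge K)$ has the same expansion as $\Psi(q_p)$, with $\alpha-(\lceil\kappa\rceil-\kappa)w$ in place of $\alpha$. Solving again gives the length of the shortest patch.
\end{proof}

\section*{References}
\small
\begin{description}
\item Basiri, S., E. Ollila and V. Koivunen (2016). Robust, scalable and fast bootstrap method for analyzing large scale data. \emph{IEEE Transactions on Signal Processing} 64; arXiv:1504.02382.
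\item Bentkus, V. (2004). On Hoeffding's inequalities. \emph{Annals of Probability} 32, 1650--1673.
\item Camponovo, L., O. Scaillet and F. Trojani (2012). Robust subsampling. \emph{Journal of Econometrics} 167, 197--210.
\item Camponovo, L., O. Scaillet and F. Trojani (2016). Predictability hidden by anomalous observations. arXiv:1612.05072.
\item Chi, C., S. Sun and Y. Wang (2026). A proof of the Erd\H{o}s matching conjecture for large matchings via sharp tail probability for sums of i.i.d.\ nonnegative random variables. arXiv:2610.16203.
\item Donoho, D. L. and P. J. Huber (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, Wadsworth, 157--184.
\item Hampel, F. R. (1971). A general qualitative definition of robustness. \emph{Annals of Mathematical Statistics} 42, 1887--1896.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
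\item Ke, T. and M. Avella Medina (2026). The threshold breakdown point. arXiv:2605.04317.
\item Ling, Z. (2026). On Samuels' conjecture. arXiv:2608.18392.
\item Salibian-Barrera, M. and R. H. Zamar (2002). Bootstrapping robust estimates of regression. \emph{Annals of Statistics} 30, 556--582.
\item Singh, K. (1998). Breakdown theory for bootstrap quantiles. \emph{Annals of Statistics} 26, 1719--1732.
\item Stein, C. (1986). \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics.
\item Stout, W. F. (1974). \emph{Almost Sure Convergence}. Academic Press.
\item Uspensky, J. V. (1937). \emph{Introduction to Mathematical Probability}. McGraw-Hill.
\end{description}

\begin{table}[!h]
\begin{center}
\begin{tabular}{|l|c|c|c|c|}
\hline
$m=10$, $b=0.5$ & $n$ & $t$ & CST & This paper\\
\hline
Subsampling & 120 & 0.90 & $[5;10]$ & $10$\\
Subsampling & 180 & 0.95 & $[5;10]$ & $8$\\
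Bootstrap & 120 & 0.95 & $[5;40]$ & $[26;32]$\\
\hline
\end{tabular}
\end{center}
\caption{{\bf Number of Outliers Needed for Quantile Breakdown.} The last column follows from Theorem \ref{thS} for the subsampling and from Theorem \ref{thC} for the bootstrap.}\label{tab}
\end{table}

\end{document}
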